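# Oracle-efficient learning from an unknown mixture of domains

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner has large labeled samples from $N$ source domains, a large unlabeled sample from a target domain, and few target labels. Some unknown mixture of the sources resembles the target, while the other sources may be irrelevant or misleading. Trying every mixture on a grid needs few target labels but exponentially many training runs. For binary classification with a class of finite VC dimension, we ask when polynomially many calls to an empirical risk minimization (ERM) oracle are enough.

They are enough when some mixture and the target give linear combinations of hypotheses the same second moments, up to constant factors in both directions and a polynomially small additive term. Density ratios bounded above and below are a special case. Given polynomially many source and unlabeled examples, our algorithm has expected target error $O(\gamma+\varepsilon)$, where $\gamma$ is the least combined error of a hypothesis on that mixture and the target. It uses $O(N/\varepsilon)$ random target labels, which is optimal, or $O(N\log(1/\varepsilon))$ labels of its own choosing. Neither count depends on the VC dimension.

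They are not enough when resemblance is measured by the $\mathcal H\Delta\mathcal H$-divergence. A learner that reaches the class only through $Q$ oracle calls, and has too few labels to learn the target alone, can be forced to miss the multi-source bound of Ben-David et al. (2010) by a factor $\Omega(N/\log Q)$. For polynomial $Q$ this is tight up to the logarithm.

**Keywords** Domain adaptation · Multiple sources · Oracle complexity · Active learning

## 1 Introduction

Training data usually come from many places, and we rarely know in advance which of them to trust. Consider a clinic that wants a diagnostic classifier and can borrow records from a few hundred hospitals. No single hospital covers its patients, although a suitable blend of hospitals roughly does. Some hospitals also apply different diagnostic criteria. The clinic's unlabeled records cannot reveal which ones, and its doctors have time to label only a few cases.

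Ben-David et al. (2010) showed what a good blend is worth. Suppose we minimize error on the sources with weights $\alpha$. The excess target error is then at most

$$2\gamma_\alpha+d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)\tag{1}$$

plus a sampling term. Here $\gamma_\alpha$ is the least combined error of one hypothesis on the mixture and the target, and the second term compares their input distributions. Their paper closes by asking for algorithms that choose $\alpha$ to minimize this bound.

The obstacle is that $\gamma_\alpha$ depends on the target labels and is concave in $\alpha$. Mansour et al. (2021) showed that $\tilde O(N/\varepsilon^2)$ target labels suffice to compete with the best weights. Their method trains a model at each point of a grid of size about $(N/\varepsilon)^{N-1}$. We study two questions that this leaves open.

First, under what conditions can the exponential search be avoided? We introduce a version of the $\mathcal H\Delta\mathcal H$-divergence that forgives multiplicative differences between domains. It can be estimated from unlabeled data, and it vanishes if the density ratio lies between two constants. Suppose it is polynomially small for some mixture, and the source and unlabeled samples are polynomially large. Then $\tilde O(N^3/\varepsilon)$ ERM calls and $O(N/\varepsilon)$ target labels give expected error $O(\gamma_\alpha+\varepsilon)$ (Theorem 1). If the learner may choose which target points are labeled, $O(N\log(1/\varepsilon))$ labels suffice, whatever the VC class. The target may be at constant $\mathcal H\Delta\mathcal H$-divergence from every mixture, and nothing is assumed about sources outside the good mixture.

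The algorithm rests on one observation. The model trained on a mixture is a complicated function of $\alpha$, but the *gradient* of the training loss is linear in $\alpha$. The gradient for the unknown mixture therefore lies in the span of the $N$ source gradients. Unlabeled target data turn these gradients into useful directions for the target, and target labels are needed only to fit their coefficients.

Second, can (1) itself be attained efficiently? For learners with few target labels that reach the class only through an ERM oracle, it cannot. With $Q$ calls, the target error can be $1/3$ even though (1) is $O(\log Q/N)$ (Theorem 2). A constant-factor approximation to (1) thus needs $2^{\Omega(N)}$ calls. A standard construction attains the factor $O(N)$ with polynomially many (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 defines the divergence, and Section 5 gives the algorithm and the main theorem. Section 6 treats the $\mathcal H\Delta\mathcal H$-divergence, and Section 7 lists open problems.

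## 2 Related work

The closest work is that of Mansour et al. (2021). Their grid algorithm competes additively with the best mixture, at a statistical price that they show to be nearly optimal. They also propose a boosting variant, which works over the same exponential grid, and a min-max variant, which is solved heuristically. Our guarantee holds only up to a constant factor and needs a different notion of closeness. Theorem 2 shows that their guarantee cannot be kept as it stands by an oracle-efficient learner.

Konstantinov and Lampert (2019) weight sources by their empirical discrepancies from a labeled target sample, so their bound involves the complexity of the whole class on that sample. Deng et al. (2023) optimize a related objective efficiently, with convergence to a stationary point. Wegel et al. (2026) sharpen the statistical analysis of mixture selection under a monotonicity assumption. In linear regression, Xiong et al. (2023) obtain rates governed by the number of sources when the target coefficients are near a convex combination of the source coefficients. We assume no such relation between the models trained on individual sources. We know of no earlier algorithm for general classes that combines polynomially many oracle calls, a label count independent of the VC dimension, and a constant factor on $\gamma_\alpha$ under bounded density ratios.

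Multiplicative comparisons of domains are familiar. Examples are the Rényi divergences of Mansour et al. (2009) and the transfer exponents of Hanneke and Kpotufe (2019). Our concern is their computational effect.

Several parts of our algorithm come from elsewhere. Weighting source gradients by their usefulness on a target is an established heuristic (Ren et al. 2018; Fan et al. 2024). Optimizing over a few candidate directions at each step appears in linear solvers (Bridson and Greif 2006). Representing an expectation under one distribution as an inner product under another underlies least-squares importance fitting (Kanamori et al. 2009) and Riesz regression (Chernozhukov et al. 2022). Adding hypotheses until none detects an error follows Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Our label requests use leverage-score sampling (Cohen and Migliorati 2017; Chen and Price 2019).

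The lower bound combines two known phenomena. A convex body can hide a long spike from an oracle (Bárány and Füredi 1987), and a small misspecification of a linear model can be amplified by the dimension (Du et al. 2020; Lattimore et al. 2020). The matching upper bound is a direct use of barycentric spanners (Awerbuch and Kleinberg 2008).

## 3 A model of adaptation with an unknown mixture

A *domain* is a distribution of pairs $(x,y)\in\mathcal X\times\{-1,1\}$. There are $N$ source domains, with input distributions $\mathcal D_1,\dots,\mathcal D_N$, and a target domain with input distribution $\mathcal D_T$. The class $\mathcal H$ consists of functions $\mathcal X\to\{-1,1\}$, has VC dimension $d$, and satisfies the usual measurability conditions.

We write $\mathrm E_j,\mathrm E_T$ for expectations and $\mathrm{err}_j,\mathrm{err}_T$ for error probabilities. For a probability vector $\alpha$, the subscript $\alpha$ denotes the corresponding mixture of sources. Put

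$$\gamma_\alpha=\inf_{h\in\mathcal H}\{\mathrm{err}_T(h)+\mathrm{err}_\alpha(h)\}.$$

With labels $\pm1$, the $\mathcal H\Delta\mathcal H$-divergence is

$$d_{\mathcal H\Delta\mathcal H}(\mathcal D,\mathcal D')=\sup_{h,h'\in\mathcal H}\big|\mathrm E_{\mathcal D}[hh']-\mathrm E_{\mathcal D'}[hh']\big|.$$

In proving their Theorem 5, Ben-David et al. (2010) show that every $h\in\mathcal H$ satisfies

$$|\mathrm{err}_\alpha(h)-\mathrm{err}_T(h)|\le\gamma_\alpha+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T).\tag{2}$$

The learner receives $m_j\ge1$ labeled examples from source $j$ and a *pool* of $m'$ target examples whose labels are hidden. All examples are independent. Hats denote empirical averages, with $\hat{\mathrm E}_\alpha=\sum_j\alpha_j\hat{\mathrm E}_j$. The average $\hat{\mathrm E}_T$ runs over the entire pool, hidden labels included.

An *active* learner may request the labels of any pool points. A *passive* learner requests labels at a predetermined number of independent uniform positions. A passive learner can be run on an ordinary labeled target sample of that size: draw the positions first, put labeled examples there, and fill the rest of the pool with unlabeled ones.

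The learner reaches $\mathcal H$ through an *ERM oracle*. Given finitely many points $x_i$ and real weights $w_i$, the oracle returns some $h\in\mathcal H$ maximizing $\sum_iw_ih(x_i)$. This is error minimization with labels $\operatorname{sign}w_i$ and weights $|w_i|$. Returned hypotheses can be evaluated anywhere. Running time counts real arithmetic operations, square roots and evaluations.

We write $|u|$ and $|u|_1$ for the Euclidean and $\ell_1$ norms.

## 4 A divergence with multiplicative slack

The $\mathcal H\Delta\mathcal H$-divergence compares two correlation matrices entry by entry. We compare them as quadratic forms. Let $\mathcal F$ be the set of finite sums $\sum_iu_ih_i$ with $h_i\in\mathcal H$ and $|u|_1\le1$.

**Definition 1** For $a,b\ge1$,

$$d_{a,b}(\mathcal D,\mathcal D')=\sup_{f\in\mathcal F}\ \max\big\{\mathrm E_{\mathcal D'}f^2-a\,\mathrm E_{\mathcal D}f^2,\ \ \mathrm E_{\mathcal D}f^2-b\,\mathrm E_{\mathcal D'}f^2\big\}.$$

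This quantity is nonnegative, and it does not increase with $a$ or $b$.

**Lemma 1**

1. $\frac12d_{\mathcal H\Delta\mathcal H}\le d_{1,1}\le d_{\mathcal H\Delta\mathcal H}$.
2. *If $\mathcal D'\le a\mathcal D$ and $\mathcal D\le b\mathcal D'$ as measures, then $d_{a,b}(\mathcal D,\mathcal D')=0$.*
3. *If each of the two distributions is replaced by one whose correlations $\mathrm E[hh']$ differ from its own by at most $\delta$, then $d_{a,b}$ changes by at most $2ab\,\delta$.*

*Proof* For $f=\sum_iu_ih_i$ we have $\mathrm Ef^2=\sum_{i,l}u_iu_l\mathrm E[h_ih_l]$. Changing all correlations by at most $\delta$ therefore changes $\mathrm Ef^2$ by at most $\delta|u|_1^2$. This gives part 3 and the upper bound in part 1. For the lower bound take $f=(h-h')/2$, for which $\mathrm Ef^2=(1-\mathrm E[hh'])/2$. Part 2 holds because $f^2\ge0$. □

Bounded density ratios are sufficient for the divergence to vanish, but they are not necessary. Only correlations between hypotheses matter, so the supports may even be disjoint. Part 3 and the following standard fact show that $d_{a,b}$ can be estimated from unlabeled samples.

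**Lemma 2** *Fix $\alpha$ and $\varepsilon\in(0,1/2]$, and put*

$$\nu_\alpha=\sqrt{\Big(d+\log\frac1\varepsilon\Big)\Big(\frac1{m'}+\sum_{j=1}^N\frac{\alpha_j^2}{m_j}\Big)}.$$

*There is a universal constant $C_0$ such that, with probability at least $1-\varepsilon$, for all $h,h'\in\mathcal H$, each of $\mathrm E_T[hh']$, $\mathrm E_\alpha[hh']$, $\mathrm{err}_T(h)$ and $\mathrm{err}_\alpha(h)$ is within $C_0\nu_\alpha$ of its empirical value.*

*Proof* The products $hh'$ form a class of VC dimension $O(d)$, by Sauer's lemma. Consider an average of independent examples with weight vector $w$. Symmetrization, Dudley's entropy integral and the uniform entropy bound for VC classes give expected uniform deviation $O(\sqrt d\,|w|)$ (van der Vaart and Wellner 1996, Sects. 2.2, 2.3 and 2.6). The bounded differences inequality adds $O(\sqrt{\log(1/\varepsilon)}\,|w|)$. Here $|w|^2$ is $1/m'$ or $\sum_j\alpha_j^2/m_j$. □

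## 5 A learning bound for an unknown mixture

### 5.1 The algorithm

The inputs are an accuracy $\varepsilon\in(0,1/2]$ and a number $\kappa\ge1$, which will be an upper bound on $ab$. Put

$$\rho=\frac\varepsilon\kappa,\qquad \theta_t=\Big(1-\frac1{40\kappa}\Big)^t,\qquad R=\min\{t:\theta_t\le\varepsilon\}.$$

The algorithm keeps a list $h_1,\dots,h_k$ of hypotheses, with repetitions allowed. For $u,u'\in\mathbb R^k$ define

$$f_u=\sum_iu_ih_i,\qquad \langle u,u'\rangle=\hat{\mathrm E}_T[f_uf_{u'}]+\rho\,u\cdot u',\qquad\|u\|^2=\langle u,u\rangle.$$

This inner product is positive definite and uses no labels. When the list grows, existing vectors are padded with zeros. The algorithm also keeps a vector $c$ with $\|c\|\le1$. We measure its progress by

$$L(c)=\hat{\mathrm E}_T(y-f_c)^2+\rho|c|^2=1-2\hat{\mathrm E}_T[yf_c]+\|c\|^2 .$$

Initially the list is empty and $c=0$. Each round $t=0,\dots,R-1$ has three steps.

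**Step 1: represent the source gradients on the target.** Define the linear functionals

$$\ell_0(u)=-\rho\,c\cdot u,\qquad \ell_j(u)=\hat{\mathrm E}_j[(y-f_c)f_u]\quad(1\le j\le N).$$

For $0\le j\le N$, let $\phi_j\in\mathbb R^k$ be the vector with $\langle\phi_j,u\rangle=\ell_j(u)$ for all $u\in\mathbb R^k$. For $h\in\mathcal H$, define $\Delta(h)\in\mathbb R^{N+1}$ by

$$\Delta_0(h)=-\hat{\mathrm E}_T[f_{\phi_0}h],\qquad\Delta_j(h)=\hat{\mathrm E}_j[(y-f_c)h]-\hat{\mathrm E}_T[f_{\phi_j}h].$$

If $h$ were appended to the list, with new coordinate vector $e_h$, we would have $\Delta_j(h)=\ell_j(e_h)-\langle\phi_j,e_h\rangle$.

Let $G=\rho I+(\langle\phi_i,\phi_j\rangle)_{0\le i,j\le N}$, and compute a matrix $B$ with $B^\top B=G^{-1}$. Each coordinate of $B\Delta(h)$ is a known weighted sum of values of $h$. Hence $2(N+1)$ oracle calls decide whether some $h$ and $i$ satisfy

$$(B\Delta(h))_i^2>\frac{\rho}{N+1}.$$

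If so, append such an $h$ to the list and repeat Step 1. Otherwise go on.

**Step 2: fit the target within their span.** Let $W=\operatorname{span}(\phi_0,\dots,\phi_N)$. With respect to $\langle\cdot,\cdot\rangle$, let $(\psi_i)$ be an orthonormal basis of $W$ and let $\Pi$ be the projection onto $W$. Put

$$z(x)=\sum_if_{\psi_i}(x)\,\psi_i,\qquad Z=\hat{\mathrm E}_T\|z(x)\|^2,\qquad p=\hat{\mathrm E}_T[y\,z(x)]-\Pi c .$$

Note that $Z=\sum_i\hat{\mathrm E}_Tf_{\psi_i}^2\le N+1$. Estimate $p$ by a vector $\hat p$, in one of two ways.

* *Passive.* Draw $\lceil40\kappa(N+1)/\theta_t\rceil$ independent uniform pool points, request their labels, and average $y\,z(x)-\Pi c$.
* *Active.* Draw $\lceil40\kappa(N+1)\rceil$ independent pool points with probabilities proportional to $\|z(x)\|^2$, request their labels, and average
$$\frac{Z}{\|z(x)\|^2}\,(y-f_c(x))\,z(x)+\hat{\mathrm E}_T[f_c\,z]-\Pi c .$$
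If $Z=0$, take $\hat p=-\Pi c$ instead.

**Step 3: update.** Replace $c$ by $(c+\hat p)/\max\{1,\|c+\hat p\|\}$.

After the last round, call the oracle once more and output a hypothesis $\hat h\in\mathcal H$ maximizing $\hat{\mathrm E}_T[f_ch]$.

### 5.2 Two lemmas

The first lemma says that a short list represents every combination of the source gradients. It makes no assumption about the data.

**Lemma 3** *Let $A=4R(N+1)^2/\rho$ and $K=13A\log A$. The list never has more than $K-1$ entries. Whenever Step 1 ends, all $h\in\mathcal H$ and $v\in\mathbb R^{N+1}$ satisfy*

$$|v\cdot\Delta(h)|\le\rho|v|+\sqrt\rho\,\Big\|\sum_{j=0}^Nv_j\phi_j\Big\|.\tag{3}$$

*Proof* See Appendix. □

The second lemma is the center of the argument. As long as the target loss is well above the errors of a good hypothesis, $W$ contains a direction that removes a fixed fraction of that loss.

**Lemma 4** *Let $a,b\ge1$ with $ab\le\kappa$, and suppose the empirical distributions satisfy $d_{a,b}(\hat{\mathcal D}_\alpha,\hat{\mathcal D}_T)\le\rho/(\kappa K)$. For $h^*\in\mathcal H$ put*

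$$L_\alpha=4a\,\widehat{\mathrm{err}}_\alpha(h^*)+\rho,\qquad L_T=4\,\widehat{\mathrm{err}}_T(h^*)+\rho,\qquad F=L_\alpha+8ab\,L_T+2\varepsilon .$$

*Then in every round,*

$$\|p\|^2\ge\frac{L(c)-257F}{20\kappa}.$$

*Proof* For the analysis only, append $h^*$ to the list. Let $c^*$ be its coordinate vector and put $e=c^*-c$. The vectors $\phi_j$ remain those computed by the algorithm. Define a second inner product,

$$\langle u,u'\rangle_\alpha=a\,\hat{\mathrm E}_\alpha[f_uf_{u'}]+\rho\,u\cdot u'.$$

There are at most $K$ coordinates, so $|u|_1^2\le K|u|^2$. The hypothesis therefore gives

$$\hat{\mathrm E}_Tf_u^2\le a\,\hat{\mathrm E}_\alpha f_u^2+\frac\rho\kappa|u|^2,\qquad \hat{\mathrm E}_\alpha f_u^2\le b\,\hat{\mathrm E}_Tf_u^2+\frac\rho\kappa|u|^2 .$$

Since $1\le a\le\kappa$, it follows that

$$\tfrac12\|u\|^2\le\|u\|_\alpha^2\le2ab\,\|u\|^2.\tag{4}$$

Consider the source and target functionals

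$$\ell(u)=\ell_0(u)+a\sum_{j=1}^N\alpha_j\ell_j(u),\qquad r(u)=\hat{\mathrm E}_T[yf_u]-\langle c,u\rangle .$$

Expanding them gives

$$\ell(u)-\langle e,u\rangle_\alpha=a\,\hat{\mathrm E}_\alpha[(y-h^*)f_u]-\rho\,c^*\!\cdot u,$$

$$r(u)-\langle e,u\rangle=\hat{\mathrm E}_T[(y-h^*)f_u]-\rho\,c^*\!\cdot u .$$

The square $(y-h^*)^2$ is four times the error indicator. Cauchy–Schwarz thus yields

$$|\ell(u)-\langle e,u\rangle_\alpha|\le\sqrt{L_\alpha}\,\|u\|_\alpha,\qquad|r(u)-\langle e,u\rangle|\le\sqrt{L_T}\,\|u\|.\tag{5}$$

Let $q=\|e\|_\alpha$. We have $L(c^*)=L_T$, and the triangle inequality gives $\sqrt{L(c)}\le\sqrt{L_T}+\|e\|$. By (4),

$$L(c)\le2L_T+4q^2\le F+4q^2.\tag{6}$$

The lemma is trivial if $L(c)\le257F$, so we may assume $q^2\ge64F$. In particular,

$$\sqrt{L_\alpha}\le q/8,\qquad\sqrt{8ab\,L_T}\le q/8,\qquad2\varepsilon\le q^2/64 .$$

Our candidate direction is $g=\phi_0+a\sum_j\alpha_j\phi_j\in W$. It represents $\ell$ on the coordinates of the algorithm's list, so $\|g\|^2=\ell(g)$ and $\langle g,c\rangle=\ell(c)$. By (5) and (4),

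$$\|g\|^2\le(q+\sqrt{L_\alpha})\sqrt{2ab}\,\|g\|,\qquad\text{so}\qquad\|g\|\le\tfrac98\sqrt{2ab}\;q .$$

Let $v=(1,a\alpha_1,\dots,a\alpha_N)$, which has $|v|\le2\kappa$. Then $\langle g,c^*\rangle=\ell(c^*)-v\cdot\Delta(h^*)$. By (3), (5) and $\rho\le L_T$,

$$\langle g,e\rangle=\ell(e)-v\cdot\Delta(h^*)\ge q^2-q\sqrt{L_\alpha}-2\varepsilon-\sqrt{L_T}\,\|g\|.$$

The second inequality in (5) now gives

$$r(g)\ge q^2-q\sqrt{L_\alpha}-2\varepsilon-2\sqrt{L_T}\,\|g\|\ge\Big(1-\frac8{64}-\frac1{64}-\frac9{64}\Big)q^2=\frac{23}{32}q^2 .$$

Finally, $p=\sum_ir(\psi_i)\psi_i$, so $r(u)=\langle p,u\rangle$ for $u\in W$. Therefore

$$\|p\|^2\ge\frac{r(g)^2}{\|g\|^2}\ge\frac{529}{2592}\cdot\frac{q^2}{ab}\ge\frac{q^2}{5\kappa}\ge\frac{L(c)-F}{20\kappa},$$

where the last step uses (6). □

### 5.3 The main theorem

**Theorem 1** *There are universal constants $c_1,C_1>0$ with the following property. Let $\kappa\ge1$, $\varepsilon\in(0,1/2]$ and $\Lambda=\log(2\kappa N/\varepsilon)$. The algorithm makes $O(\kappa^2N^3\Lambda^2/\varepsilon)$ oracle calls, and otherwise runs in time polynomial in $N$, $\kappa$, $1/\varepsilon$ and the sample sizes. The number of target labels it requests is*

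$$O(\kappa^2N/\varepsilon)\ \text{ in the passive version},\qquad O(\kappa^2N\log(1/\varepsilon))\ \text{ in the active version}.$$

*Let $\alpha$ be any weight vector and $a,b\ge1$ any numbers such that $ab\le\kappa$ and*

$$d_{a,b}(\mathcal D_\alpha,\mathcal D_T)+\kappa\,\nu_\alpha\le\frac{c_1\varepsilon^2}{\kappa^4N^2\Lambda^2}.\tag{7}$$

*Then, in expectation over the samples and the algorithm's random choices,*

$$\mathbb E\,\mathrm{err}_T(\hat h)\le C_1\Big(\inf_{h\in\mathcal H}\big\{a\,\mathrm{err}_\alpha(h)+ab\,\mathrm{err}_T(h)\big\}+\varepsilon\Big)\le C_1(ab\,\gamma_\alpha+\varepsilon).$$

*Proof* We first count resources. We have $R=O(\kappa\log(1/\varepsilon))$ and $K=O(\kappa^2N^2\Lambda^2/\varepsilon)$. The test in Step 1 is performed at most $K+R$ times, which gives the bounds on calls and time. The active label count is immediate. The passive count follows from $\sum_{t<R}1/\theta_t\le40\kappa/\theta_{R-1}\le40\kappa/\varepsilon$.

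Now fix $h^*\in\mathcal H$. Condition on samples, including the hidden pool labels, for which the conclusion of Lemma 2 holds. By Lemma 1 and (7), if $c_1$ is small enough,

$$d_{a,b}(\hat{\mathcal D}_\alpha,\hat{\mathcal D}_T)\le d_{a,b}(\mathcal D_\alpha,\mathcal D_T)+2\kappa C_0\nu_\alpha\le\frac{\rho}{\kappa K}.$$

Hence Lemma 4 applies in every round.

For $u\in W$,

$$L(c+u)=L(c)-2\langle p,u\rangle+\|u\|^2=L(c)-\|p\|^2+\|u-p\|^2.$$

The rescaling in Step 3 cannot increase $L$. Indeed, if $\|u\|=1$ then $\hat{\mathrm E}_T[yf_u]\le1$, so $L(su)=1-2s\,\hat{\mathrm E}_T[yf_u]+s^2$ is nondecreasing for $s\ge1$. Write $L_t$ for the value of $L(c)$ after $t$ rounds. Conditionally on those rounds,

$$\mathbb E\,L_{t+1}\le\Big(1-\frac1{20\kappa}\Big)L_t+\frac{257F}{20\kappa}+\mathbb E\|\hat p-p\|^2.\tag{8}$$

Both estimates of $p$ are unbiased. One passive draw has variance at most $\hat{\mathrm E}_T\|z\|^2\le N+1$, so the last term of (8) is at most $\theta_t/(40\kappa)$. Since $L_0=1$, induction gives $\mathbb E\,L_t\le\theta_t+257F$.

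One active draw has variance at most $Z\,\hat{\mathrm E}_T(y-f_c)^2\le(N+1)L_t$, so the last term of (8) is at most $L_t/(40\kappa)$. Induction gives $\mathbb E\,L_t\le\theta_t+514F$. In both versions, then, $\mathbb E\,L_R\le\varepsilon+514F$.

Let $\|\cdot\|_T$ be the $L^2$ norm on the pool. All hypotheses have norm one, so $\hat h$ is a closest hypothesis to $f_c$. Consequently

$$\|y-\hat h\|_T\le\|y-f_c\|_T+\|f_c-h^*\|_T\le2\|y-f_c\|_T+\|y-h^*\|_T .$$

Squaring gives $\widehat{\mathrm{err}}_T(\hat h)\le2L_R+2\,\widehat{\mathrm{err}}_T(h^*)$. Also

$$F\le4a\,\widehat{\mathrm{err}}_\alpha(h^*)+32ab\,\widehat{\mathrm{err}}_T(h^*)+11\varepsilon .$$

Replacing empirical errors by true errors costs $O(\kappa\nu_\alpha)=O(\varepsilon)$. The samples excluded by Lemma 2 contribute at most $\varepsilon$ to the expectation. Taking the infimum over $h^*$ completes the proof. □

The algorithm does not know $\alpha$, and its guarantee holds for every $\alpha$ that satisfies (7). In the simplest case, the density of $\mathcal D_T$ with respect to $\mathcal D_\alpha$ lies in $[1/b,a]$ for constants $a$ and $b$. The divergence is then zero, and (7) holds with $\tilde O(dN^4/\varepsilon^4)$ unlabeled target examples and as many labeled examples from each source in the mixture. The VC dimension enters only through these sample sizes.

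For comparison, suppose a learner is told $\alpha$ and minimizes $\mathrm{err}_\alpha$ exactly. When the divergence is zero, the triangle inequality bounds its target error by $\inf_h\{2a\,\mathrm{err}_\alpha(h)+\mathrm{err}_T(h)\}$. For constant $\kappa$, Theorem 1 matches this up to a constant factor and $O(\varepsilon)$.

The linear dependence of the label counts on $N$ is necessary. Take $\lfloor N/2\rfloor$ points, let $\mathcal H$ contain all their labelings, and let the sources be the point masses on these points with each of the two labels. Every noise-free target on these points is exactly a mixture with $\gamma_\alpha=0$, yet the sources say nothing about it. Passive learning therefore needs $\Omega(N/\varepsilon)$ labels for $N\ge4$ and small $\varepsilon$, even with known $\mathcal D_T$ (Ehrenfeucht et al. 1989). Under the uniform distribution, active learning needs $\Omega(N)$.

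## 6 The price of the $\mathcal H\Delta\mathcal H$-divergence

Condition (7) allows a constant multiplicative mismatch, but only an additive one that shrinks with $N$. We now show that some such restriction is unavoidable.

### 6.1 A lower bound

**Theorem 2** *There is a universal constant $C_2$ with the following property. Let $N\ge40$ be even, $2\le Q\le2^N$ and $m\ge N^2\log N$. Consider any randomized learner that reaches $\mathcal H$ only through at most $Q$ oracle calls and requests at most $m$ target labels. There are domains, a class $\mathcal H$ of VC dimension at most $C_2m$, an ERM oracle for $\mathcal H$, and a weight vector $\alpha$ such that*

$$\gamma_\alpha=0,\qquad d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)\le\frac{C_2\log Q}{N},$$

*and the learner's expected target error is at least $1/3$. This holds even if the learner is active, knows $\mathcal D_T$ and all source domains exactly, has unlimited computation between calls, and may output any classifier.*

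*Proof* See Appendix. □

Suppose a learner with these resources always achieves expected excess error at most $M$ times (1), plus $1/6$. Then $M=\Omega(N/\log Q)$. In particular, a constant $M$ requires either $2^{\Omega(N)}$ calls or a number of target labels proportional to the VC dimension. By (2), the same conclusion holds for the discrepancy $\sup_h|\mathrm{err}_\alpha(h)-\mathrm{err}_T(h)|$ used by Mansour et al. (2021).

### 6.2 A matching upper bound

**Theorem 3** *Let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that uses $O(N^2\log(N/\varepsilon))$ oracle calls, polynomial additional time, $O(N^2\log(N/\delta)/\varepsilon^2)$ labeled target examples, and $O(N^2(d+\log(N/\delta))/\varepsilon^2)$ examples from each source. With probability at least $1-\delta$, its output satisfies*

$$\mathrm{err}_T(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}_T(h)+(4N+1)\min_\alpha\big\{2\gamma_\alpha+d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)\big\}+\varepsilon .$$

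*Proof* See Appendix. □

### 6.3 Discussion

Allow polynomially many oracle calls and a number of target labels polynomial in $N$ and $1/\varepsilon$. Theorems 2 and 3 then place the best approximation factor for (1) between $\Omega(N/\log N)$ and $O(N)$.

The contrast with Theorem 1 has a simple source. When the mixture is known, it is enough to compare hypotheses two at a time, and the $\mathcal H\Delta\mathcal H$-divergence does exactly that. Our algorithm must assemble its predictor from many hypotheses, each fitted to a different part of the data, and small errors in their pairwise correlations can add up. In the instance behind Theorem 2, an average of hypotheses reproduces a source's labels perfectly and is identically zero on the target. Comparing quadratic forms, with small enough additive slack, rules this out.

## 7 Conclusion

An unknown mixture of $N$ sources can be exploited with polynomially many ERM calls when it is multiplicatively close to the target in the sense of (7). For constant factors $a$ and $b$, the resulting error is $O(\gamma_\alpha+\varepsilon)$, and the number of target labels is linear in $N$ and independent of the class. Closeness in $\mathcal H\Delta\mathcal H$-divergence does not support a comparable guarantee in the oracle model: the loss is a factor nearly linear in $N$.

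Three limitations suggest further work. First, Theorem 1 gives a constant-factor guarantee, with large constants and large source and unlabeled samples. It does not give vanishing excess error. Second, it compares the domains in both directions, although a learner that knows $\alpha$ needs only the mixture to dominate the target. We do not know whether the dependence on $b$ can be removed efficiently. Third, Theorem 2 concerns black-box access to ERM over $\mathcal H$. It leaves open what is possible for particular classes, or with an oracle for $\mathcal H\Delta\mathcal H$.

## Appendix: Proofs

### Proof of Lemma 3

Suppose Step 1 appends $h$. Let $e^\perp$ be the component of $e_h$ orthogonal to the old coordinates. Then $0<\|e^\perp\|^2\le1+\rho\le2$. Since $\phi_j$ represents $\ell_j$ on the old coordinates,

$$\ell_j(e^\perp)=\ell_j(e_h)-\langle\phi_j,e_h\rangle=\Delta_j(h).$$

The new representer is therefore $\phi_j+\Delta_j(h)e^\perp/\|e^\perp\|^2$, and $G$ becomes $G+\Delta(h)\Delta(h)^\top/\|e^\perp\|^2$. Its determinant is multiplied by

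$$1+\frac{|B\Delta(h)|^2}{\|e^\perp\|^2}\ge1+\frac{\rho}{2(N+1)}\ge\exp\frac{\rho}{4(N+1)}.$$

We always have $\det G\ge\rho^{N+1}$. When the list has $k\ge1$ entries, $|f_u(x)|\le|u|_1\le\sqrt{k/\rho}\,\|u\|$ for all $x$. Since $\|c\|\le1$, this gives $|\ell_j(u)|\le(2k/\rho)\|u\|$ for $j\ge1$. Also $|\ell_0(u)|\le\|u\|$. The diagonal entries of $G$ are thus at most $5k^2/\rho^2$, and Hadamard's inequality gives $\det G\le(5k^2/\rho^2)^{N+1}$.

Hence, up to the moment the list reaches length $k$, each round has added at most $4(N+1)^2\rho^{-1}\log(5k^2/\rho^3)$ entries. Summing over rounds,

$$k\le A\log(5k^2/\rho^3)\le2A\log k+3A\log A .$$

Now $\log k\le k/(4A)+\log(4A)$, and $\log(4A)\le\frac32\log A$ because $A\ge16$. So $k\le12A\log A\le K-1$. In particular, Step 1 always ends.

When it ends, $\Delta(h)^\top G^{-1}\Delta(h)=|B\Delta(h)|^2\le\rho$ for every $h\in\mathcal H$. By Cauchy–Schwarz,

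$$|v\cdot\Delta(h)|^2\le\rho\,v^\top Gv=\rho^2|v|^2+\rho\Big\|\sum_jv_j\phi_j\Big\|^2,$$

which implies (3). □

### Proof of Theorem 2

Put $n=N/2$, $k=\lceil2\log(400Q)\rceil$ and $P=\lceil Cm\rceil$, where $C$ is a large universal constant. Since $k=O(n)$, we may assume $P\ge\max\{m,nk\}$. Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$.

*The domains.* The space $\mathcal X$ is the disjoint union of sets $X_1,\dots,X_n$ of size $P$ and a set $X_T$ of size $nP$. For $j\le n$ and $\sigma=\pm1$, source $(j,\sigma)$ is uniform on $X_j$ and labels every point $\sigma$. The target is uniform on $X_T$.

Draw $s\in\{-1,1\}^n$ and the target labeling $y\in\{-1,1\}^{X_T}$ uniformly and independently. Let $h^*$ equal $s_j$ on $X_j$ and $y$ on $X_T$. Let $\alpha$ be uniform on the sources $(j,s_j)$. Then $h^*$ has no error on the mixture or the target. The distribution $\mathcal D_\alpha$ is uniform on $\bigcup_jX_j$, whatever $s$ is.

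*The decoys.* Let $V$ be the set of $v\in[-1,1]^n$ whose entries are multiples of $1/n$ and which satisfy $|v|\le2\sqrt k$. For each $v\in V$ we build a family of $2n$ functions, called the decoys with parameter $v$. Independently for each $v$ and each point $x$, a uniformly random subset of the family takes the value $1$ at $x$, and the rest take $-1$. The subset has size $n(1+v_j)$ if $x\in X_j$, and size $n$ if $x\in X_T$. Thus

$$\text{the average of the family is exactly }v_j\text{ on }X_j\text{ and }0\text{ on }X_T.\tag{9}$$

There are $D\le(2n+1)^{n+1}$ decoys in all.

Take two distinct decoys $g,g'$ with parameters $v,v'$. At a point of $X_j$, the mean of $gg'$ is $v_jv_j'$ if their families differ, and $v_j^2-(1-v_j^2)/(2n-1)$ otherwise. On $X_T$ the same formulas hold with $v_j=v'_j=0$.

By Hoeffding's inequality, an average of $nP$ independent signs deviates from its mean by more than $1/n$ with probability at most $2e^{-P/(2n)}$. Since $P\ge Cn^2\log n$, a union bound over at most $2D^2+2^nD$ events lets us fix the decoys so that

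$$|\mathrm E_\alpha[gg']|\le\frac{4k+2}n,\qquad|\mathrm E_T[gg']|\le\frac2n,\qquad\Big|\mathrm E_\alpha[h^*g]-\frac{s\cdot v}n\Big|\le\frac1n\tag{10}$$

for all distinct $g,g'$ and all $s$. The decoys do not depend on $(s,y)$. Call $y$ *typical* if $|\mathrm E_T[yg]|\le1/n$ for every decoy $g$. The same inequality shows that $y$ is typical with probability at least $0.99$.

*The class.* A *patched decoy* is a decoy changed at no more than $2P$ points of $X_T$. Let $\mathcal H_0$ be the set of all patched decoys. The actual class $\mathcal H$ consists of $h^*$ and the patched versions of those decoys whose parameter satisfies $|s\cdot v|\le2k$. Clearly $\gamma_\alpha=0$.

If $\mathcal H$ shatters $d\ge2P$ points, then $2^d\le1+D\,(ed/(2P))^{2P}$. Hence $d=O(P+\log D)=O(m)$.

Patching one function changes a target correlation by at most $4/n$, and it leaves source correlations unchanged. For typical $y$, (10) then bounds $|\mathrm E_\alpha[hh']-\mathrm E_T[hh']|$ by

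* $(4k+12)/n$ if $h$ and $h'$ come from distinct decoys,
* $8/n$ if they come from the same decoy,
* $(2k+6)/n$ if one of them is $h^*$.

So $d_{\mathcal H\Delta\mathcal H}(\mathcal D_\alpha,\mathcal D_T)\le(4k+12)/n=O(\log Q/N)$.

*The oracle.* A call is a vector $w\in\mathbb R^{\mathcal X}$. The *reference oracle* returns a maximizer of $w\cdot h$ over $\mathcal H_0$, chosen by a fixed rule that does not involve $(s,y)$. The actual oracle returns the same function whenever it belongs to $\mathcal H$ and is a maximizer over $\mathcal H$. Otherwise it returns any maximizer over $\mathcal H$.

Run the learner with the reference oracle, answering label requests from $y$. Condition on its coins and on the history before a call $w$. Let $S\subseteq X_T$ be the set of points whose labels have been requested. Under this conditioning, $s$ and the labels outside $S$ are still independent uniform signs. We claim that the two oracles answer $w$ differently with probability at most $4e^{-k/2}$.

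By Hoeffding's inequality, the parameter of the reference answer violates $|s\cdot v|\le2k$ with probability at most $2e^{-k/2}$. It remains to show that $h^*$ scores strictly more than all of $\mathcal H_0$ with probability at most $2e^{-k/2}$. We treat the source and target points separately.

For the source points, put $\beta_j=\sum_{x\in X_j}w(x)$. We find $v\in V$, depending only on $\beta$, with

$$\Pr[s\cdot\beta>v\cdot\beta]\le e^{-k/2}.\tag{11}$$

This is a form of the tail bound of Montgomery-Smith (1990). If $\beta$ has at most $k$ nonzero entries, take $v=\operatorname{sign}\beta$. Otherwise choose $t>0$ so that $\xi=\operatorname{clip}(t\beta)$ has $|\xi|^2=k$. We have $\log\cosh\tau\le\tau^2/2$ for $|\tau|\le1$, and $\log\cosh\tau\le|\tau|-\frac12$ for $|\tau|\ge1$. Hence

$$\log\cosh(t\beta_j)\le t\beta_j\xi_j-\xi_j^2/2 .$$

Markov's inequality applied to $e^{t\,s\cdot\beta}$ gives $\Pr[s\cdot\beta>\xi\cdot\beta]\le e^{-k/2}$. Let $v$ be $\xi$ with each entry rounded away from zero to a multiple of $1/n$. Then $v\cdot\beta\ge\xi\cdot\beta$ and $|v|\le\sqrt k+1/\sqrt n\le2\sqrt k$, which proves (11).

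For the target points, let $I$ consist of the $P$ points of $X_T\setminus S$ with the largest $|w(x)|$. We show that

$$\Pr\Big[\sum_{x\in X_T\setminus S}w(x)y(x)>\sum_{x\in I}|w(x)|\Big]\le e^{-k/2}.\tag{12}$$

Let $\mu=\min_{x\in I}|w(x)|$. If $\mu=0$, the event is impossible. Otherwise put $\chi=\operatorname{clip}(w/\mu)$. On $I$ we have $wy-|w|\le\mu(\chi y-1)$, and on the rest of $X_T\setminus S$ we have $wy=\mu\chi y$. The event therefore implies $\sum_{X_T\setminus S}\chi y>P$. By Hoeffding's inequality, this has probability at most $e^{-P^2/(2nP)}\le e^{-k/2}$.

Now patch every decoy with the parameter $v$ from (11) so that it agrees in sign with $w$ on $S\cup I$. This set has at most $2P$ points. By (9), the average score of these patched decoys is exactly

$$v\cdot\beta+\sum_{x\in S\cup I}|w(x)| .$$

Outside the events in (11) and (12), this is at least $w\cdot h^*$. The claim follows.

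*The error.* The reference run and the actual run coincide except with probability at most $4Qe^{-k/2}\le0.01$. In the reference run, the unrequested labels remain uniform given the output. Its expected target error is therefore at least $\frac12(1-\frac1n)\ge0.475$.

Discarding the outcomes in which the runs differ or $y$ is not typical lowers this expectation by at most $0.02$. So for some $s$ and some typical $y$, the actual run has expected error at least $1/3$. □

### Proof of Theorem 3

Put $\zeta=\varepsilon/(20N)$ and $v(h)=(\widehat{\mathrm{err}}_j(h))_{j\le N}\in[0,1]^N$. With probability at least $1-\delta/2$, all empirical source errors are within $\zeta$ of the true ones.

Start with the basis $b_1,\dots,b_N$ of $\mathbb R^N$ given by $\zeta$ times the standard basis. Whenever replacing some $b_i$ by some $v(h)$ more than doubles $|\det(b_1,\dots,b_N)|$, make the replacement. The determinant is linear in $b_i$, so $2N$ oracle calls find such a replacement or show that none exists. Its absolute value starts at $\zeta^N$ and never exceeds $N^{N/2}$, so there are $O(N\log(N/\varepsilon))$ replacements. At the end, by Cramer's rule, every $v(h)$ is a combination of the $b_i$ with coefficients in $[-2,2]$.

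For each replaced vector $b_i=v(h_i)$, let $t_i$ be the error of $h_i$ on the labeled target sample. The $h_i$ do not depend on that sample. So with probability at least $1-\delta/2$, every $t_i$ is within $\zeta$ of $\mathrm{err}_T(h_i)$. By linear programming, find a probability vector $\hat\alpha$ minimizing $\max_i|\hat\alpha\cdot b_i-t_i|$ over the replaced indices. Output a hypothesis $\hat h$ minimizing $\hat\alpha\cdot v(h)$.

Fix any $\alpha$, and let $\eta$ be the right side of (2). Then $|\alpha\cdot v(h)-\mathrm{err}_T(h)|\le\eta+\zeta$ for all $h$. For replaced indices this gives $|\alpha\cdot b_i-t_i|\le\eta+2\zeta$, and hence

$$|(\hat\alpha-\alpha)\cdot b_i|\le2(\eta+2\zeta).$$

For the other indices the left side is at most $\zeta$. Expanding $v(h)$ in the basis, we obtain

$$|\hat\alpha\cdot v(h)-\mathrm{err}_T(h)|\le(4N+1)\eta+(8N+1)\zeta\qquad\text{for all }h\in\mathcal H .$$

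The excess target error of $\hat h$ is at most twice this quantity, and $2(8N+1)\zeta\le\varepsilon$. □
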